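# A Spectral Criterion for the Solvability of Affine Complementarity Problems over a Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix splitting methods for the affine second-order cone complementarity problem require a $\mathcal K$-Q-matrix, that is, a matrix for which the problem is solvable whatever the constant term is. For a single second-order cone of any dimension and an arbitrary square matrix $M$, we determine exactly when all the solution sets are nonempty and bounded. The criterion involves only the nonnegative eigenvalues of $JM$, where $J=\operatorname{diag}(1,-1,\dots,-1)$, and the position of their eigenspaces relative to the cone. When all solution sets are bounded (the $R_0$ property), these data define an integer $\nu(M)$. We prove that $\nu(M)$ is the least number of solutions over generic constant terms, and that $M$ is a $\mathcal K$-Q-matrix if and only if $\nu(M)\ge1$. The criterion can be tested in polynomial time, whereas the corresponding question for the nonnegative orthant is co-NP-hard. For symmetric matrices of order at least three, and for the triangular blocks used in the block SOR method, we characterize the $\mathcal K$-Q-property without the $R_0$ assumption.

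**Keywords:** Second-order cone complementarity problem; Q-matrix; $R_0$-matrix; Number of solutions; Matrix splitting method

## 1 Introduction

For $n\ge2$, let
$$\mathcal K=\mathcal K^n=\{z\in\Re^n\mid z_1\ge\|(z_2,\dots,z_n)\|\}$$
be the second-order cone. Given $M\in\Re^{n\times n}$, not necessarily symmetric, and $q\in\Re^n$, we consider the affine *second-order cone complementarity problem* (SOCCP):
$$\text{Find } z\in\mathcal K\ \text{ such that }\ Mz+q\in\mathcal K,\quad z^T(Mz+q)=0. \tag{1.1}$$
We call $M$ a *$\mathcal K$-Q-matrix* if (1.1) is solvable for every $q$. We call it a *$\mathcal K$-$R_0$-matrix* if $z=0$ is the only solution for $q=0$. The latter property holds on an open dense set of matrices and means that all solution sets are bounded.

The $\mathcal K$-Q-property is what makes the matrix splitting method of Hayashi, Yamaguchi, Yamashita and Fukushima [7] well defined. Their block successive overrelaxation (SOR) method solves a sequence of problems (1.1), each over a single cone and generally with a nonsymmetric matrix. They secure solvability through positive definiteness. It is natural to ask what the exact condition is.

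For the linear complementarity problem (LCP), this is the classical Q-matrix problem [3]. It has simple answers within special classes, such as $P_0$-matrices [1]. In general, however, the class behaves irregularly under perturbation [9], and deciding whether a matrix is both Q and $R_0$ is co-NP-hard (see Section 5).

For the second-order cone, sufficient conditions come from Karamardian's theorem [8], degree theory [4] and the P-properties of [5]. Characterizations are available for special classes, such as quadratic representations [10] and Z-transformations [6]. The closest earlier work is that of Yang and Yuan [13], who characterized the matrices for which (1.1) has *exactly one* solution for every $q$. Their conditions force $JM$ to have just one nonnegative eigenvalue, where $J:=\operatorname{diag}(1,-1,\dots,-1)$. To our knowledge, no criterion for existence alone was known, even among $\mathcal K$-$R_0$-matrices.

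In this paper, we give such a criterion. If $M$ is a $\mathcal K$-$R_0$-matrix, each nonnegative eigenvalue of $JM$ is of one of two kinds. It is *inner* if its eigenspace is a line through the interior of $\mathcal K$, and *outer* if its eigenspace meets $\mathcal K$ only at the origin. The outer eigenvalues cut the half-line $[0,\infty)$ into intervals. We prove the following.

> A $\mathcal K$-$R_0$-matrix is a $\mathcal K$-Q-matrix if and only if one of these intervals contains an odd number of inner eigenvalues, counted with algebraic multiplicity. The number of such intervals is the least number of solutions of (1.1) over generic $q$.

As in [13, 14], we follow the curve $z(s)=(sJ-M)^{-1}q$, whose intersections with the boundary of $\mathcal K$ for $s\ge0$ are solutions. Sufficiency of the criterion is then a parity argument. The main work is necessity, which asks for one vector $q$ that keeps the entire curve off the boundary. We construct it by continuation along the $s$-axis. An identity for the Lorentz form shows that all contacts of the curve with the boundary can be removed simultaneously, so the continuation is never blocked.

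Section 2 defines $\nu(M)$ and proves the existence of solutions. Section 3 constructs curves with simple poles that avoid the boundary. Section 4 allows arbitrary Jordan structure and proves the main theorem. Section 5 gives applications, and Section 6 states what remains open.

## 2 Eigenvalues of $JM$ and existence of solutions

We write $[x,y]:=x^TJy$, and we denote the interior and the boundary of $\mathcal K$ by $\operatorname{int}\mathcal K$ and $\operatorname{bd}\mathcal K$. Thus $\mathcal K\cup(-\mathcal K)=\{z\mid [z,z]\ge0\}$. We use three elementary facts.

- **(F1)** Nonzero vectors $z,w\in\mathcal K$ satisfy $z^Tw=0$ if and only if $z\in\operatorname{bd}\mathcal K$ and $w=sJz$ for some $s>0$.
- **(F2)** If $z\in\mathcal K\setminus\{0\}$ and $[z,u]=0$, then $[u,u]<0$ unless $u$ is a multiple of $z$. In particular, if $z\in\operatorname{int}\mathcal K$, then $[u,u]<0$ unless $u=0$.
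- **(F3)** For $v\in\operatorname{int}\mathcal K$, let
$$\varphi(u,v):=\max\{-\ell^Tu/\ell^Tv\mid \ell\in\mathcal K,\ \|\ell\|=1\}.$$
The function $\varphi$ is locally Lipschitz. The point $u+\rho v$ lies in $\operatorname{int}\mathcal K$, on $\operatorname{bd}\mathcal K$, or outside $\mathcal K$ according as $\rho$ is greater than, equal to, or less than $\varphi(u,v)$.

Put $A:=JM$ and $p:=Jq$. Since $J\mathcal K=\mathcal K$, (F1) shows that $z$ solves (1.1) exactly in the following cases:

(i) $z=0$ and $p\in\mathcal K$;

(ii) $z\in\mathcal K\setminus\{0\}$ and $-Az=p$;

(iii) $z\in\operatorname{bd}\mathcal K\setminus\{0\}$ and $(sI-A)z=p$ for some $s>0$.

We say that the solution has *parameter* $\infty$, $0$ and $s$, respectively. Each solution has exactly one parameter.

**Definition 2.1** *An eigenvalue $\lambda\ge0$ of $A$ is **outer** if its eigenspace meets $\mathcal K$ only at $0$. It is **inner** if $\lambda>0$ and its eigenspace is spanned by a single vector of $\operatorname{int}\mathcal K$.*

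**Lemma 2.1** *The following are equivalent:*

(a) *$M$ is a $\mathcal K$-$R_0$-matrix;*

(b) *the solution set of (1.1) is bounded for every $q$;*

(c) *every nonnegative eigenvalue of $A$ is inner or outer.*

*When they hold, the set of $q$ for which (1.1) is solvable is closed.*

**Proof.** Suppose that $z^k$ solves (1.1) for $q^k$, where $\{q^k\}$ is bounded and $\|z^k\|\to\infty$. Then every accumulation point of $z^k/\|z^k\|$ is a nonzero solution for $q=0$. Hence (a) implies (b) and the last assertion. Conversely, (b) implies (a) because the solutions for $q=0$ form a cone.

By (ii) and (iii), condition (a) says that $\ker A\cap\mathcal K=\{0\}$ and that no positive eigenvalue has an eigenvector on $\operatorname{bd}\mathcal K$. A subspace of dimension at least two that meets $\operatorname{int}\mathcal K$ also meets $\operatorname{bd}\mathcal K\setminus\{0\}$. Hence (a) is equivalent to (c). ∎

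**Definition 2.2** *Let $M$ be a $\mathcal K$-$R_0$-matrix. A **gap** is a connected component of the set obtained from $[0,\infty]$ by deleting the outer eigenvalues. A gap is **odd** if the algebraic multiplicities of the inner eigenvalues in it have an odd sum. The number of odd gaps is denoted by $\nu(M)$.*

**Definition 2.3** *The vectors $q$ and $p=Jq$ are **generic** if $p\ne0$ and $p$ is not in the range of $\lambda I-A$ for any eigenvalue $\lambda\ge0$.*

The generic vectors form the complement of finitely many proper subspaces.

For a real eigenvalue $\lambda$, let $G_\lambda$ be its generalized eigenspace and $m_\lambda$ the size of its largest Jordan block. An inner eigenvalue has only one block, so $m_\lambda$ is then its algebraic multiplicity. If $w$ is the component of $p$ in $G_\lambda$, the principal part at $\lambda$ of
$$z(s):=(sI-A)^{-1}p$$
is
$$\sum_{k=1}^{m_\lambda}\frac{(A-\lambda I)^{k-1}w}{(s-\lambda)^k}. \tag{2.1}$$
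When $w\ne0$, its leading coefficient is an eigenvector.

**Theorem 2.1** *Let $M$ be a $\mathcal K$-$R_0$-matrix. For generic $q$, SOCCP (1.1) has at least $\nu(M)$ solutions. If $\nu(M)\ge1$, then $M$ is a $\mathcal K$-Q-matrix.*

**Proof.** Let $q$ be generic. Then $z(s)$ has a pole at every nonnegative eigenvalue. Near an outer eigenvalue, (2.1) gives $z(s)\notin\mathcal K$. At an inner eigenvalue $\lambda$, genericity implies that the pole has order exactly $m_\lambda$. So $z(s)$ lies in $\operatorname{int}\mathcal K$ or in $-\operatorname{int}\mathcal K$ on each side of $\lambda$, and the two sides differ if and only if $m_\lambda$ is odd.

Consider a gap that contains the parameter of no solution. Then $z(s)\notin\mathcal K$ near both of its ends. This was just shown for an outer end. For the end $0$ it follows from (ii), and for the end $\infty$ it follows from (i) and $sz(s)\to p$.

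By (iii), the curve does not meet $\operatorname{bd}\mathcal K$ within the gap. Hence membership of $z(s)$ in $\mathcal K$ changes exactly at the inner eigenvalues of odd multiplicity, and the gap is not odd.

Thus each odd gap contributes a solution. The second assertion follows from the density of generic vectors and Lemma 2.1. ∎

## 3 Curves that avoid the boundary of the cone

In this section, we treat simple eigenvalues on a compact interval. Let $v_1,\dots,v_N\in\Re^n$ be linearly independent, with $N\ge1$, and let
$$a<\lambda_1<\dots<\lambda_N<b.$$
Each index $i$ is supposed to be either *inner*, meaning $v_i\in\operatorname{int}\mathcal K$, or *outer*, meaning $[v_i,v_i]<0$. Put
$$\chi(s):=(-1)^{\#\{i\text{ inner}\,\mid\,\lambda_i<s\}}.$$
Throughout the section we make the following assumption.

**Assumption A** *$\chi(\lambda_i)=1$ for every outer index $i$.*

Let $V$ be the span of the $v_i$. In this section only, $x_i$ denotes the $i$th coordinate of $x\in V$ in this basis, and $A$ is the operator on $V$ with $Av_i=\lambda_iv_i$. We seek $p\in V$, with all $p_i\ne0$, such that $z(s)=\sum_i p_iv_i/(s-\lambda_i)$ satisfies
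$$z(s)\notin\mathcal K\ \text{ if }\chi(s)=1,\qquad z(s)\in\operatorname{int}\mathcal K\ \text{ if }\chi(s)=-1 \tag{3.1}$$
at every $s\in[a,b]$ other than the $\lambda_i$.

For $t\in[a,b]$, let $U_t$ be the set of $p\in V$ such that $(aI-A)^{-1}p\notin\mathcal K$ and the system
$$(sI-A)z=p,\qquad s\in[a,t],\quad z\in V\cap\operatorname{bd}\mathcal K \tag{3.2}$$
has no solution. Since no eigenvector lies on $\operatorname{bd}\mathcal K$, there is $c_0>0$ such that
$$\|(sI-A)z\|\ge c_0\|z\|\qquad(s\in[a,b],\ z\in V\cap\operatorname{bd}\mathcal K). \tag{3.3}$$
By compactness, $U_t$ is an open cone in $V$. Moreover, if $t<b$, each element of $U_t$ belongs to $U_{t'}$ for some $t'>t$.

If $p\in U_t$ has no zero coordinate, then (3.1) holds on $[a,t]$. Indeed, the curve starts outside $\mathcal K$, and its membership in $\mathcal K$ changes exactly at the inner poles. It therefore suffices to prove that $U_b\ne\emptyset$.

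The first lemma handles outer indices explicitly. Its use of a skew-symmetric multiplier is inspired by the Kalman–Yakubovich–Popov lemma [12].

**Lemma 3.1** *Suppose that the indices $1,\dots,k$ are outer, where $k\ge1$, and let $V_k$ be the span of $v_1,\dots,v_k$. Then there is $p\in V_k$ such that $(sI-A)z\ne p$ for all $s\in\Re$ and $z\in V_k\cap\mathcal K$.*

**Proof.** Let $e:=(1,0,\dots,0)^T$. If $e^Tv_i=0$ for all $i\le k$, then $V_k\cap\mathcal K=\{0\}$ and we take $p=v_1$.

Otherwise, define a skew-symmetric matrix by $S_{ii}:=0$ and $S_{ij}:=[v_i,v_j]/(\lambda_i-\lambda_j)$. The $k$ homogeneous equations
$$\sum_jS_{ij}p_j+\alpha\,e^Tv_i=0\qquad(i=1,\dots,k)$$
have a nonzero solution $(p,\alpha)$ with $\alpha\ge0$, and necessarily $p\ne0$.

Suppose that $(sI-A)z=p$ with $z\in V_k\cap\mathcal K$. Then $z\ne0$ and $(\lambda_i-\lambda_j)z_iz_j=z_ip_j-p_iz_j$. Consequently,
$$[z,z]=\sum_i[v_i,v_i]z_i^2+2\sum_{i,j}z_iS_{ij}p_j=\sum_i[v_i,v_i]z_i^2-2\alpha\,e^Tz<0,$$
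which contradicts $z\in\mathcal K$. ∎

If all indices are outer, Lemma 3.1 gives $U_b\ne\emptyset$. From now on, suppose that there is an inner index, and let $r$ be the first one.

**Lemma 3.2** *$U_t\ne\emptyset$ for some $t>\lambda_r$.*

**Proof.** It suffices to find an element of $U_{\lambda_r}$. If $r=1$, then $v_1$ is one. Otherwise, let $p^0\in V_{r-1}$ be given by Lemma 3.1 and put $p:=p^0+v_r$.

The equation $(sI-A)z=p$ has no solution for $s=\lambda_r$. If it had a solution $z\in V\cap\mathcal K$ for some $s<\lambda_r$, then $z^0:=z+v_r/(\lambda_r-s)$ would belong to $V_{r-1}\cap\mathcal K$ and satisfy $(sI-A)z^0=p^0$. This is impossible. ∎

Next, fix $t\in(\lambda_r,b]$ and suppose that $U_{t'}\ne\emptyset$ for all $t'\in[a,t)$. We will show that $U_t\ne\emptyset$.

Choose $t_k\uparrow t$ and unit vectors $p^k\in U_{t_k}$ without zero coordinates. Passing to a subsequence, let $p^k\to p$. Put
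$$z(s):=\sum_{i:\,p_i\ne0}\frac{p_iv_i}{s-\lambda_i},\qquad h(s):=[z(s),z(s)].$$
The rational function $h$ has a double pole, so it has only finitely many zeros. Taking limits in (3.1), we find that for $s\in[a,t]$ other than the $\lambda_i$,
$$z(s)\notin\operatorname{int}\mathcal K\ \text{ if }\chi(s)=1,\qquad z(s)\in\mathcal K\ \text{ if }\chi(s)=-1. \tag{3.4}$$

A solution $(\bar s,\bar z)$ of (3.2) for this $p$ will be called a *contact*. It has $\bar z\ne0$, and there are only finitely many contacts. We say that $d\in V$ *removes* a contact if, for all small $\varepsilon>0$, system (3.2) with $p$ replaced by $p+\varepsilon d$ has no solution in some fixed neighborhood of that contact.

A contact with $\bar s=\lambda_i$ can occur only if $p_i=0$. In that case we write
$$R(s)d:=\sum_{l\ne i}\frac{d_lv_l}{s-\lambda_l},\qquad u:=z(\lambda_i),\qquad \bar z=u+\bar\rho v_i.$$
For $s$ near $\lambda_i$, the solutions of $(sI-A)z=p+\varepsilon d$ are
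$$z=R(s)(p+\varepsilon d)+\rho v_i,\qquad (s-\lambda_i)\rho=\varepsilon d_i. \tag{3.5}$$

**Lemma 3.3** *Every contact is of one of the following types, and $d$ removes it under the condition stated.*

1. *$\bar s$ is not an eigenvalue. The condition is $\chi(\bar s)y(d)<0$, where $y(d):=[\bar z,(\bar sI-A)^{-1}d]$.*
2. *$\bar s=\lambda_i$ is outer, $[\bar z,v_i]=0$ and $\bar\rho\ne0$. The condition is $y(d)<0$, where $y(d):=[\bar z,\,R(\lambda_i)d+(d_i/\bar\rho)z'(\lambda_i)]$.*
3. *$\bar s=\lambda_i$ is outer, $[\bar z,v_i]=0$ and $\bar\rho=0$. The condition is $d_i=0$ and $y(d)<0$, where $y(d):=[\bar z,R(\lambda_i)d]$.*
4. *$\bar s=\lambda_i$ is inner, or it is outer and $[\bar z,v_i]\ne0$. The condition is $\sigma_id_i>0$, for a sign $\sigma_i$ that depends only on $i$.*

*In types 1–3, there is no other contact with the same $\bar s$.*

**Proof.** The last assertion is clear in type 1. In types 2 and 3 it follows from
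$$[u+\rho v_i,u+\rho v_i]=[v_i,v_i](\rho-\bar\rho)^2. \tag{3.6}$$

*Type 1.* By (3.4), we have $\chi(\bar s)h(s)\le0$ for $s\in[a,t]$ near $\bar s$. On the perturbed curve,
$$[z,z]=h(s)+2\varepsilon\bigl(y(d)+o(1)\bigr)\qquad\text{as }(s,\varepsilon)\to(\bar s,0).$$
Hence $\chi(\bar s)[z,z]<0$.

*Type 2.* Near the contact, (3.5) gives $s=\lambda_i+\varepsilon d_i/\rho$, so $z$ is a smooth function of $(\rho,\varepsilon)$. By (3.6),
$$[z,z]=[v_i,v_i](\rho-\bar\rho)^2+2\varepsilon\bigl(y(d)+o(1)\bigr)<0.$$

*Type 3.* Since $d_i=0$, (3.5) forces $\rho=0$ or $s=\lambda_i$. The first alternative is excluded as in type 1, because $\chi=1$ near $\lambda_i$. In the second,
$$[z,z]=2\varepsilon y(d)+[v_i,v_i]\rho^2+O(\varepsilon|\rho|+\varepsilon^2)\le2\varepsilon y(d)+O(\varepsilon^2)<0.$$

*Type 4, inner case.* Let $\sigma_i:=\chi(\lambda_i)$ and $\xi:=s-\lambda_i$. By (3.4) and (F3), we have $\sigma_i\xi\,\varphi(z(s),v_i)\le0$ for $s\in[a,t]$ near $\lambda_i$. If a point (3.5) lies on $\operatorname{bd}\mathcal K$, then
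$$\varepsilon|d_i|=\sigma_i\xi\,\varphi\bigl(R(s)(p+\varepsilon d),v_i\bigr)\le C\varepsilon|\xi|$$
with a constant $C$. This is impossible for small $|\xi|$.

*Type 4, outer case.* The line $u+\Re v_i$ crosses the boundary transversally, so $u+\rho_1v_i\in\operatorname{int}\mathcal K$ for some $\rho_1$. By Assumption A and (3.4), $u\notin\operatorname{int}\mathcal K$, and hence $\rho_1\ne0$.

We must have $\lambda_i=t$. Otherwise, the curve of $p^k$ at $s=\lambda_i+p^k_i/\rho_1$ would tend to $u+\rho_1v_i$, contrary to (3.1).

Let $\sigma_i:=\operatorname{sign}\rho_1$. A solution of (3.5) with $s\le t$ then has $\xi<0$ and $\rho\rho_1<0$. Put $u_\varepsilon:=R(s)(p+\varepsilon d)$. For small $|\xi|$ and $\varepsilon$, the cone contains a ball of fixed radius $\delta$ around $u_\varepsilon+\rho_1v_i$. If also $u_\varepsilon+\rho v_i\in\mathcal K$, then by convexity $\mathcal K$ contains the ball of radius $\delta|\rho|/(|\rho|+|\rho_1|)$ around $u_\varepsilon$.

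Since $z(s)\notin\operatorname{int}\mathcal K$ and $\|z(s)-u_\varepsilon\|=O(\varepsilon)$, it follows that $|\rho|=O(\varepsilon)$. This contradicts $|\rho|=\varepsilon|d_i|/|\xi|$ for small $|\xi|$. ∎

Let $(s_j,z^j)$ be the contacts of types 1–3, and let $y_j$ be their linear functionals. Let $\mathcal I$ be the set of indices $i$ that occur in types 3 and 4. The next lemma is the key step. It shows that the conditions of Lemma 3.3 never conflict.

**Lemma 3.4** *The functionals $y_j$, together with the coordinate functionals $d\mapsto d_i$ for $i\in\mathcal I$, are linearly independent.*

**Proof.** In each of the three types,
$$y_j\bigl((s_jI-A)x\bigr)=[z^j,x]\qquad(x\in V).$$
In types 2 and 3, this uses $[z^j,v_i]=0$. Taking $x=z^j$ gives $y_j(p)=0$. It follows that
$$y_j(x)=\frac{[z^j,x]}{s_j-s}\qquad\text{whenever }(sI-A)x=p\text{ and }s\ne s_j. \tag{3.7}$$

Put $\eta_j:=y_j(z^j)$. In type 1 we have $(s_jI-A)^{-1}z^j=-z'(s_j)$, and in types 2 and 3 we have $R(s_j)z^j=-z'(s_j)$. Hence $\eta_j=0$ in type 2, while $\eta_j=-h'(s_j)/2$ in types 1 and 3. By (3.4) and $\chi(a)=1$,
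$$\eta_j=0\ \text{ if }a<s_j<t,\qquad \eta_j\ge0\ \text{ if }s_j=a. \tag{3.8}$$

Suppose now that $\sum_j\beta_jy_j(d)+\sum_{i\in\mathcal I}\gamma_id_i=0$ for all $d\in V$, and define a second curve
$$\zeta(s):=\sum_j\frac{\beta_jz^j}{s_j-s}.$$
For $i\in\mathcal I$, the $i$th coordinates of $z(s)$ and of every $z^l$ vanish. Substituting $d=z(s)$ and $d=z^l$ and using (3.7), we obtain
$$[\zeta(s),z(s)]=0,\qquad \sum_{j\ne l}\frac{\beta_j[z^j,z^l]}{s_j-s_l}=-\beta_l\eta_l. \tag{3.9}$$
Since $[z^j,z^j]=0$, partial fractions give
$$[\zeta(s),\zeta(s)]=2\sum_l\frac{\beta_l}{s_l-s}\sum_{j\ne l}\frac{\beta_j[z^j,z^l]}{s_j-s_l}=-2\sum_l\frac{\beta_l^2\eta_l}{s_l-s}.$$
The left-hand side is $O(s^{-2})$ at infinity, so $\sum_l\beta_l^2\eta_l=0$. By (3.8), only contacts at $a$ and $t$ contribute to this sum, and their terms are $\kappa$ and $-\kappa$ for some $\kappa\ge0$. Therefore
$$[\zeta(s),\zeta(s)]=2\kappa\Bigl(\frac1{s-a}+\frac1{t-s}\Bigr)\ge0\qquad(a<s<t). \tag{3.10}$$

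On the other hand, $t>\lambda_r$ and $\chi=-1$ immediately to the right of $\lambda_r$. Since $h$ has finitely many zeros, (3.4) shows that $z(s)\in\operatorname{int}\mathcal K$ on some open subinterval of $(a,t)$. There, (3.9), (3.10) and (F2) force $\zeta(s)=0$.

The $s_j$ are distinct and the $z^j$ are nonzero, so all $\beta_j$ vanish. Then all $\gamma_i$ vanish as well. ∎

Combining these lemmas, we obtain the desired curve.

**Proposition 3.1** *Under Assumption A, there is $p\in V$ with all $p_i\ne0$ for which (3.1) holds at every $s\in[a,b]$ other than the $\lambda_i$.*

**Proof.** We may suppose that there is an inner index. Let $t:=\sup\{t'\mid U_{t'}\ne\emptyset\}$. By Lemma 3.2, $t>\lambda_r$, so the construction above applies.

By Lemmas 3.3 and 3.4, a single vector $d$ removes all contacts. By (3.3), solutions of the perturbed system (3.2) can accumulate only at contacts as $\varepsilon\downarrow0$. Hence that system has no solution for small $\varepsilon>0$.

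Moreover, $(aI-A)^{-1}(p+\varepsilon d)\notin\mathcal K$. This holds by continuity if $z(a)\notin\mathcal K$, and by the inequality obtained for type 1 otherwise. Thus $U_t\ne\emptyset$, and the definition of $t$ forces $t=b$. Being open, $U_b$ contains a vector without zero coordinates. ∎

## 4 Characterization of $\mathcal K$-Q-matrices

We return to $A=JM$, where $M$ is a $\mathcal K$-$R_0$-matrix. Let $\Lambda$ be the set of nonnegative eigenvalues of $A$. We call the gap containing $\infty$ the *last gap*. From each odd gap other than the last, select one inner eigenvalue of odd multiplicity, and let $D$ be the set of selected eigenvalues.

We first construct a curve that has no pole in $D$ and avoids $\operatorname{bd}\mathcal K$. We then perturb it so that it crosses the boundary once near each point of $D$. Removable singularities of $z(s)$ are understood to be filled in.

**Lemma 4.1** *There is $p\ne0$ such that $z(s)=(sI-A)^{-1}p$ has the following properties.*

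(a) *If $s\ge0$ is not a pole, then $z(s)\notin\operatorname{bd}\mathcal K$. If in addition $s$ is zero or an outer eigenvalue, then $z(s)\notin\mathcal K$.*

(b) *$p\in\operatorname{int}\mathcal K$ if the last gap is odd, and $p\notin\mathcal K$ otherwise.*

(c) *There is no pole in $D$. At $\lambda\in\Lambda\setminus D$, the order $r_\lambda\ge0$ of the pole has the same parity as $m_\lambda$. If $r_\lambda>0$, the leading coefficient belongs to $(A-\lambda I)^{m_\lambda-1}G_\lambda$.*

**Proof.** Let $\Omega:=\{\lambda\in\Lambda\setminus D\mid m_\lambda\text{ is odd}\}$. By the choice of $D$, an even number of inner elements of $\Omega$ lie below each outer eigenvalue of $A$.

Suppose first that $\Omega\ne\emptyset$. For $\lambda\in\Omega$, choose a nonzero $v_\lambda\in(A-\lambda I)^{m_\lambda-1}G_\lambda$, with $v_\lambda\in\operatorname{int}\mathcal K$ if $\lambda$ is inner. Apply Proposition 3.1 to these vectors, the poles $\mu_\lambda:=\lambda/(1+\lambda)$ and the interval $[-1,1]$. Let $c_\lambda\ne0$ be the resulting coefficients, and put $p:=\sum_{\lambda\in\Omega}(1+\lambda)c_\lambda v_\lambda$. With $\tau=s/(1+s)$, we have
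$$\sum_{\lambda\in\Omega}\frac{c_\lambda v_\lambda}{\tau-\mu_\lambda}=(1+s)z(s),$$
and the left-hand side equals $p$ at $\tau=1$. Hence (a) and (b) follow from (3.1), and (c) holds by construction.

Suppose next that $\Omega=\emptyset$. Then the last gap is not odd. Let $W$ be the real invariant subspace corresponding to all eigenvalues outside $D$. It is nonzero, since $D\ne\emptyset$ implies that an outer eigenvalue exists. Let $f$ be the monic minimal polynomial of $A$ on $W$, of degree $k$. Its nonnegative roots have even multiplicity, so $f\ge0$ on $[0,\infty)$.

For almost every $\ell$, the functionals $\ell^TA^j$, $0\le j<k$, are linearly independent on $W$. Fix such an $\ell$ in $\operatorname{int}\mathcal K$. The linear map $p\mapsto f(s)\,\ell^T(sI-A)^{-1}p$ sends $W$ into the polynomials of degree less than $k$. Its kernel has codimension $k$, so it is onto. Choose $p\in W$ with
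$$\ell^Tz(s)=-\frac{(s+1)^{k-1}}{f(s)}.$$
Then $z(s)\notin\mathcal K$ at every $s\ge0$ that is not a pole, and $\ell^Tp=-1$. Moreover, $r_\lambda=m_\lambda$ for $\lambda\in\Lambda\setminus D$. In view of (2.1), this proves (a)–(c). ∎

We can now prove the main theorem.

**Theorem 4.1** *Let $\mathcal K=\mathcal K^n$ with $n\ge2$, and let $M\in\Re^{n\times n}$ be a $\mathcal K$-$R_0$-matrix.*

(a) *The minimum number of solutions of SOCCP (1.1) over all generic $q$ is $\nu(M)$.*

(b) *$M$ is a $\mathcal K$-Q-matrix if and only if $\nu(M)\ge1$.*

*Consequently, for an arbitrary $M\in\Re^{n\times n}$, the solution set of (1.1) is nonempty and bounded for every $q$ if and only if every nonnegative eigenvalue of $JM$ is inner or outer and at least one gap is odd.*

**Proof.** By Theorem 2.1 and Lemma 2.1, it suffices to find a generic vector with exactly $\nu(M)$ solutions. Let $p$ be given by Lemma 4.1. For each $\lambda\in\Lambda$, we will choose $w_\lambda\in G_\lambda$ with $v_\lambda:=(A-\lambda I)^{m_\lambda-1}w_\lambda\ne0$. For $\varepsilon>0$, put
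$$p_\varepsilon:=p+\varepsilon\sum_{\lambda\in\Lambda}w_\lambda,\qquad z_\varepsilon(s):=(sI-A)^{-1}p_\varepsilon.$$

Fix $\lambda\in\Lambda$, and write $\xi=s-\lambda$ and $m=m_\lambda$. By (2.1),
$$z_\varepsilon(s)=z(s)+\varepsilon\xi^{-m}v(\xi)+\varepsilon g(\xi),$$
where $v$ and $g$ are analytic near $0$ and $v(0)=v_\lambda$. There are three cases. In each of them, the neighborhood of $\lambda$ can be chosen independently of small $\varepsilon$.

*Case 1: $z$ has a pole of order $r>0$ at $\lambda$.* Choose $w_\lambda$ so that $v_\lambda$ is its leading coefficient. Since $r$ and $m$ have the same parity, $\xi^{-r}$ and $\varepsilon\xi^{-m}$ have the same sign. Hence, uniformly in $\varepsilon\in(0,1]$,
$$z_\varepsilon(s)=(\xi^{-r}+\varepsilon\xi^{-m})\bigl(v_\lambda+O(\xi)\bigr).$$
As $\pm v_\lambda\notin\operatorname{bd}\mathcal K$, the curve avoids the boundary near $\lambda$.

*Case 2: $z$ has no pole at $\lambda$, and $\lambda\notin D$.* Then $m$ is even. We choose the sign of $w_\lambda$ so that the segment joining $z(\lambda)$ to $v_\lambda$ misses $\operatorname{bd}\mathcal K$:

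- If $\lambda$ is inner, take $v_\lambda\in\operatorname{int}\mathcal K$ when $z(\lambda)\in\operatorname{int}\mathcal K$, and take $v_\lambda\in-\operatorname{int}\mathcal K$ when $z(\lambda)\notin\mathcal K$.
- If $\lambda$ is outer, then $z(\lambda)\notin\mathcal K$. By convexity, one of the two rays from $z(\lambda)$ in the directions $\pm v_\lambda$ misses $\mathcal K$. Take that sign.

The point $z_\varepsilon(s)/(1+\varepsilon\xi^{-m})$ is within $O(|\xi|+\varepsilon)$ of the segment. So the curve again avoids the boundary near $\lambda$.

*Case 3: $\lambda\in D$.* Then $m$ is odd. Take $v_\lambda\in\operatorname{int}\mathcal K$. By (F3), $z_\varepsilon(s)\in\operatorname{bd}\mathcal K$ if and only if
$$\xi\,\psi_\varepsilon(\xi)^{1/m}=\varepsilon^{1/m},\qquad\text{where }\ \psi_\varepsilon(\xi):=\varphi\bigl(z(s)+\varepsilon g(\xi),v(\xi)\bigr).$$
Since $z(\lambda)\notin\operatorname{bd}\mathcal K$, the functions $\psi_\varepsilon$ are bounded away from zero and uniformly Lipschitz near $0$. Thus the left-hand side is strictly monotone on a fixed interval around $0$, and its range contains a fixed neighborhood of $0$. For small $\varepsilon$ there is exactly one root.

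Outside these neighborhoods, $(1+s)z(s)$ extends continuously to a compact subset of $[0,\infty]$, where it avoids $\operatorname{bd}\mathcal K$. The curves $(1+s)z_\varepsilon(s)$ converge to it uniformly, so they have no further crossings.

In all three cases, $z_\varepsilon$ has a pole of the maximal order $m_\lambda$ at $\lambda$. By (2.1), $p_\varepsilon$ is therefore generic, and no solution has an eigenvalue as its parameter. By Lemma 4.1(a), no solution has parameter $0$. There are exactly $|D|$ solutions with positive finite parameter. By Lemma 4.1(b), $z=0$ is a solution exactly when the last gap is odd. The total is $\nu(M)$. ∎

## 5 Applications

We begin with the cost of testing the criterion.

**Corollary 5.1** *For rational $M$ and a single second-order cone $\mathcal K$, one can decide in polynomial time whether (1.1) has a nonempty and bounded solution set for every $q$. If $M$ is a $\mathcal K$-$R_0$-matrix, one can also compute $\nu(M)$ in polynomial time.*

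**Proof.** The real roots of the characteristic polynomial of $A$ can be isolated and ordered, with their multiplicities, in polynomial time. The sign of a rational polynomial at such a root can also be found in polynomial time [2].

For each root $\lambda\ge0$, find a maximal nonsingular submatrix of $\lambda I-A$ by successively bordering minors. Cramer's rule gives a basis of the eigenspace whose entries are polynomials in $\lambda$ of polynomial size. The eigenvalue is outer exactly when the Gram matrix of this basis with respect to $[\cdot,\cdot]$ is negative definite. It is inner exactly when $\lambda>0$ and the Gram matrix is a positive $1\times1$ matrix. All these tests amount to polynomially many sign determinations. ∎

The same question for the orthant is co-NP-hard, by the subset sum construction of Murty and Kabadi [11]. Indeed, the form
$$\Bigl(\sum_jc_jx_j-c_0t\Bigr)^2+\sum_j(x_j+y_j-t)^2+\sum_jx_jy_j$$
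is copositive. It has a nontrivial nonnegative zero exactly when some subset of the $c_j$ sums to $c_0$, and in that case its symmetric matrix is not $R_0$. Otherwise the matrix is strictly copositive, and hence both Q and $R_0$ [3].

Next we remove the $R_0$ assumption for the two classes of matrices that occur in [7].

**Lemma 5.1** *Let $Av=\lambda v$ with $v\in\operatorname{bd}\mathcal K\setminus\{0\}$. If a set $P=-P$ of nonzero vectors spans a hyperplane, then $P\not\subset(\lambda I-A)\mathcal K$.*

**Proof.** Otherwise $\lambda I-A$ has rank $n-1$, and its kernel is $\Re v$. For $p\in P$, write $p=(\lambda I-A)z$ and $-p=(\lambda I-A)z'$ with $z,z'\in\mathcal K$. Then $z+z'\in\Re v$. Since $v$ spans an extreme ray of $\mathcal K$, we get $z\in\Re v$ and $p=0$, a contradiction. ∎

**Corollary 5.2** *A symmetric matrix $M$ of order $n\ge3$ is a $\mathcal K^n$-Q-matrix if and only if $JM$ has an algebraically simple positive eigenvalue with an eigenvector in $\operatorname{int}\mathcal K^n$.*

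**Proof.** The matrix $A$ is self-adjoint with respect to $[\cdot,\cdot]$. If it has an eigenvector $v\in\operatorname{int}\mathcal K$, then the hyperplane $\{x\mid[v,x]=0\}$ is invariant, and the form is negative definite on it. Hence $A$ is diagonalizable, and every other nonnegative eigenvalue is outer. The stated condition is thus equivalent to $M$ being a $\mathcal K$-$R_0$-matrix with $\nu(M)\ge1$. It remains to show that $M$ is not a $\mathcal K$-Q-matrix when the $R_0$ property fails.

If $Mv=0$ for some $v\in\mathcal K\setminus\{0\}$, then $v^T(Mz-v)<0$ for all $z$. So $q=-v$ has no solution.

Otherwise, $Av=\lambda v$ for some $\lambda>0$ and $v\in\operatorname{bd}\mathcal K\setminus\{0\}$. Let $P:=\{p\mid[v,p]=0\}\setminus\Re v$. This set spans a hyperplane and misses $\mathcal K$. For $p\in P$, a solution satisfies $(sI-A)z=p$ with $z\notin\Re v$. Then $[v,z]\ne0$ by (F2), and $(s-\lambda)[v,z]=0$ gives $s=\lambda$. By Lemma 5.1, some $p\in P$ has no solution. ∎

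**Corollary 5.3** *Let $n\ge2$ and*
$$B=\begin{pmatrix}b_1&0^T\\ b_2&B_3\end{pmatrix},$$
*where $b_1\in\Re$, $b_2\in\Re^{n-1}$ and $B_3\in\Re^{(n-1)\times(n-1)}$ are arbitrary. Then $B$ is a $\mathcal K^n$-Q-matrix if and only if $b_1>0$, the matrix $b_1I+B_3$ is nonsingular, and $\|(b_1I+B_3)^{-1}b_2\|<1$.*

**Proof.** An eigenvector of $JB$ with nonzero first entry has eigenvalue $b_1$ and is a multiple of $(1,-g)$, where $(b_1I+B_3)g=b_2$. If $b_1I+B_3$ is singular, the eigenspace of $b_1$ contains a nonzero vector with first entry zero, so $b_1$ is not inner. If it is nonsingular, $b_1$ is algebraically simple. Hence the stated conditions say that $B$ is a $\mathcal K$-$R_0$-matrix with $\nu(B)\ge1$.

Now let $B$ be a $\mathcal K$-Q-matrix. Taking $q_1<0$ shows that $b_1>0$. So the $R_0$ property could fail only through a boundary eigenvector for $b_1$. For $p\ne0$ with $p_1=0$, every solution has parameter $b_1$. Lemma 5.1 therefore excludes such an eigenvector. ∎

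The inequality in Corollary 5.3 is the one derived from positive definiteness in [7, Lemma 4.1]. We see that, together with $b_1>0$, it is the exact solvability condition for the block SOR subproblems.

More generally, consider a block lower triangular matrix over a product of second-order cones, and suppose that its diagonal blocks have the $R_0$ property. It has the Q-property if and only if every diagonal block does. Sufficiency is forward substitution. For necessity, set the earlier blocks of $q$ to zero, which forces the earlier blocks of $z$ to vanish. Thus Theorem 4.1 also decides whether such a matrix gives a $\mathcal K$-Q-splitting in the sense of [7].

Finally, we show that the criterion detects solvability that the topological degree does not.

**Example 5.1** For $\tau<1$, let
$$M_\tau=\begin{pmatrix}2&-2&0&0\\ 1/2&-2&0&0\\ 0&0&-2&-1\\ 0&0&-\tau&-2\end{pmatrix}.$$
The matrix $JM_\tau$ has inner eigenvalues $1$ and $3$, with eigenvectors $(2,1,0,0)$ and $(2,-1,0,0)$. Its other eigenvalues are $2\pm\sqrt\tau$, and they are outer when they are real. Hence every $M_\tau$ is a $\mathcal K^4$-$R_0$-matrix, and
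$$\nu(M_\tau)=0\quad(\tau<0),\qquad \nu(M_\tau)=2\quad(0\le\tau<1).$$
So $M_\tau$ is a $\mathcal K^4$-Q-matrix exactly when $\tau\ge0$. In particular, the Q-property is not open among $R_0$-matrices; compare [9] for the LCP.

Let $P_{\mathcal K}$ be the projection onto $\mathcal K$. The degree of the map $z\mapsto z-P_{\mathcal K}(z-Mz)$ is constant along paths of $\mathcal K$-$R_0$-matrices, and a nonzero degree implies the Q-property [4]. The degree is therefore zero for every $M_\tau$. For $0<\tau<1$ the eigenvalues are simple, so $\nu=2$ in a neighborhood of $M_\tau$. We obtain an open set of $\mathcal K^4$-Q-matrices of degree zero.

## 6 Concluding Remarks

For a single second-order cone, we have characterized the matrices whose complementarity problems all have nonempty and bounded solution sets. For every $\mathcal K$-$R_0$-matrix, we have also found the least number of solutions over generic constant terms. Both answers can be read from the nonnegative eigenvalues of $JM$ and their eigenspaces, in polynomial time for rational data.

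Two questions are not settled here. The first concerns $\mathcal K$-Q-matrices that are not $\mathcal K$-$R_0$-matrices, outside the classes of Corollaries 5.2 and 5.3. For these, an eigenvector may lie on the boundary of the cone, and contacts can occur at infinity. The second is the complexity of the problem for a fixed number $m\ge2$ of cones when the matrix is not block triangular.

## References

[1] M. Aganagić, R.W. Cottle, A note on Q-matrices, Mathematical Programming, 16 (1979), 374–377.

[2] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

[3] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, San Diego, 1992.

[4] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[5] M.S. Gowda, R. Sznajder, J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra and Its Applications, 393 (2004), 203–232.

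[6] M.S. Gowda, J. Tao, Z-transformations on proper and symmetric cones, Mathematical Programming, 117 (2009), 195–221.

[7] S. Hayashi, T. Yamaguchi, N. Yamashita, M. Fukushima, A matrix-splitting method for symmetric affine second-order cone complementarity problems, Journal of Computational and Applied Mathematics, 175 (2005), 335–353. Statement numbers refer to the manuscript of June 30, 2003.

[8] S. Karamardian, An existence theorem for the complementarity problem, Journal of Optimization Theory and Applications, 19 (1976), 227–232.

[9] L.M. Kelly, L.T. Watson, Q-matrices and spherical geometry, Linear Algebra and Its Applications, 25 (1979), 175–189.

[10] M. Malik, S.R. Mohan, On Q and $R_0$ properties of a quadratic representation in linear complementarity problems over the second-order cone, Linear Algebra and Its Applications, 397 (2005), 85–97.

[11] K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Mathematical Programming, 39 (1987), 117–129.

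[12] A. Rantzer, On the Kalman–Yakubovich–Popov lemma, Systems & Control Letters, 28 (1996), 7–10.

[13] W.H. Yang, X. Yuan, The GUS-property of second-order cone linear complementarity problems, Mathematical Programming, 141 (2013), 295–317.

[14] L.-H. Zhang, W.H. Yang, C. Shen, R.-C. Li, A Krylov subspace method for large-scale second-order cone linear complementarity problem, SIAM Journal on Scientific Computing, 37 (2015), A2046–A2075.
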